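# Routing and Expansion in Graphs of Arrangements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized rule for walking between two vertices of a simple arrangement of $n>d$ hyperplanes in $\mathbb R^d$, and use it to sharpen Koltun's analysis of arrangement graphs. Let $k=\min\{d,n-d\}$. We show that the least possible conductance of such a graph is $\Theta\big(1/((n-d)\sqrt k)\big)$, improving the lower bound $\Omega((n-d)/(n^3\log n))$, and we find the leading constant as $k\to\infty$. For every prescribed set size, the cyclic arrangement has the smallest cut. We also show that the average distance between vertices is $O((n-d)\sqrt k)$, and that a lazy random walk mixes in $O(k(n-d)^2\log 2d)$ steps.

## 1 Introduction

**Background.** The arrangement method of Koltun [12] decides the feasibility of a linear program by walking along the edges of the arrangement of its constraint hyperplanes. Hazan and Megiddo [8] identified this method with the simplex method applied to the standard phase-one problem. Arrangement graphs therefore also describe a classical part of linear programming.

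Koltun studied the diameter, expansion and connectivity of these graphs for $n$ hyperplanes in general position in $\mathbb R^d$. His connectivity bound is tight. He asked for improvements of the other two results, namely a diameter bound of $d(n-2d+1)$ [12, Theorem 4.1] and a conductance bound of $\Omega((n-d)/(n^3\log n))$ [12, Theorem 4.3]. (The first expression is negative for $n<2d-1$, so some restriction on $n$ is implicit. For $n\ge 3d$ it has order $dn$.)

Throughout this paper, $n>d\ge1$ and arrangements are *simple*: every $d$ hyperplanes meet in exactly one point, and no $d+1$ have a common point. We put
$$m=n-d,\qquad k=\min\{d,m\}.$$
Two vertices differ in at most $k$ hyperplanes, and one hyperplane can be exchanged for another by walking at most $m$ steps along a line. Both of Koltun's arguments charge every exchange its worst-case cost. This accounting gives diameter $O(mk)$. Even when combined with the optimal expansion bound for the graph of exchanges, it gives only conductance $\Omega(1/(mk))$.

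**The routing method.** We choose the exchanges so that, between random endpoints, an exchange costs only $O(m/\sqrt j)$ steps on average when $j\le m/2$ exchanges remain. The resulting walks also load every edge lightly. Our main theorem (Theorem 3.2) implies that, for *every* metric on the vertices, the average distance between two vertices is at most $O(m\sqrt k)$ times the average length of an edge. This factor is optimal. Together with an analysis of individual cuts, it leads to three results.

First, the worst-case conductance is $\Theta(1/(m\sqrt k))$ for all $n>d$. As $k\to\infty$, it equals
$$(1+o(1))\sqrt{\frac{8n}{\pi d(n-d)^3}}.$$
The bound $\Omega(1/(n^2\log n))$ of [12] thus becomes $\Theta(n^{-3/2})$ for $n=2d$, and $\Theta(1/n)$ for fixed $d$. There is also an exact statement: for every $s$, the smallest cut with $s$ vertices on one side, over all simple arrangements, occurs in the cyclic arrangement.

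Second, the average graph distance is $O(m\sqrt k)$. For every $0<\varepsilon\le1/2$, one can delete at most an $\varepsilon$ fraction of the vertices and leave a graph of diameter $O(m\sqrt{k\log(1/\varepsilon)})$. We do not improve the diameter bound for the whole graph.

Third, a lazy walk with uniform stationary distribution mixes in $O(km^2\log 2d)$ steps. This is optimal up to the logarithm for all $n>d$, and optimal up to a constant when $n$ is large in terms of $d$.

**Historical precedents.** We know of no earlier improvement of Koltun's conductance bound. Finschi [6] and Adler, De Loera, Klee and Zhang [1] bounded the diameter of cocircuit graphs of oriented matroids, which include graphs of spherical arrangements. Their general bounds have order $mk$. Brown and Diaconis [3] and Marc [13] studied walks on the cells of an arrangement, which form a different state space.

Bounding conductance by a multicommodity flow is a standard technique [17]. The square-root cancellation in our flow is analogous to the one used on the discrete cube by Ivanisvili, van Handel and Volberg [11].

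Our analysis of cuts involves the shadows of a set family and of its complement. Chau, Ellis and Tiba [4] studied intersections of iterated shadows of this kind in the middle layer. Christofides, Ellis and Keevash [5] proved a vertex-isoperimetric inequality for the Johnson graph with the same factor $1/\sqrt k$, and Houdré and Privault [9] proved related inequalities for Poisson processes. Lemma 4.3 uses the inductive approach of Talagrand [18], Bobkov [2] and [5]. Compressing a family and its complement together is a known device; see, e.g., [10].

**Organization of this paper.** Section 2 fixes notation and shows that the cyclic arrangement is extremal. Section 3 presents the routing method. Section 4 treats distances, expansion and mixing, and Section 5 lists open problems.

## 2 Preliminaries

### 2.1 On Arrangements, Lines, and Cuts

Let $G=(V,E)$ be the graph formed by the vertices and bounded edges of a simple arrangement of hyperplanes $H_1,\dots,H_n$. Put
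$$N=\binom nd,\qquad \kappa=\frac{dm}{n},\qquad\text{so that}\quad \frac k2\le\kappa\le k.$$
All implied constants are absolute. Unless stated otherwise, $o(1)$ denotes a quantity that tends to zero as $k\to\infty$, uniformly in $n$, $d$ and the arrangement.

We identify a vertex with the set of indices of the hyperplanes through it. Thus $V$ consists of all $d$-subsets of $[n]=\{1,\dots,n\}$. Similarly, the set $\mathcal L$ of lines consists of all $(d-1)$-subsets. A line $L$ carries the $m+1$ vertices $L+x:=L\cup\{x\}$, for $x\notin L$, and these form a path. Every edge lies on exactly one line, so
$$|\mathcal L|=\frac{dN}{m+1},\qquad |E|=m|\mathcal L|\ge\frac{dN}2.\tag{1}$$

For $S\subseteq V$, let $E_{S,\bar S}$ be the set of edges between $S$ and $\bar S=V\setminus S$, and let $E_S$ be the set of edges that meet $S$. As in [12], the *conductance* of $G$ is
$$\phi(G)=\min_{\emptyset\ne S\ne V}\frac{|E_{S,\bar S}|}{\min\{|E_S|,|E_{\bar S}|\}}.$$
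Every degree lies between $d$ and $2d$, and $\sum_{u\in V}(2d-\deg u)=2|\mathcal L|$. Since $2|E_S|=\sum_{u\in S}\deg u+|E_{S,\bar S}|$, we have
$$\max\{d|S|/2,\ d|S|-|\mathcal L|\}\le |E_S|\le d|S|+|E_{S,\bar S}|/2.\tag{2}$$

A line is *split* by $S$ if it carries vertices of both $S$ and $\bar S$. Let $\mu(S)=|S|/N$, and let $\beta(S)$ be the fraction of lines that are split. Both numbers depend only on the set family $S$, and not on the arrangement. A split line contains an edge of the cut, so for nonempty $S$,
$$|E_{S,\bar S}|\ge\beta(S)|\mathcal L|,\qquad\text{that is,}\qquad \frac{|E_{S,\bar S}|}{d|S|}\ge\frac{\beta(S)}{(m+1)\mu(S)}.\tag{3}$$

The *shadow* $\Delta S$ is the set of lines that carry a vertex of $S$. For $i\ne j$, the *compression* $C_{ij}S$ replaces $j$ by $i$ in every member of $S$ that contains $j$ but not $i$, provided that the resulting set is not already in $S$. We use two classical facts, both proved in [7].

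- Compression preserves size, and $|\Delta C_{ij}S|\le|\Delta S|$.
- If $|S|=\binom yd$ for a real $y\ge d$, then $|\Delta S|\ge\binom y{d-1}$. This is Lovász's form of the Kruskal–Katona theorem.

A family is *shifted* if it is fixed by every $C_{ij}$ with $i<j$.

### 2.2 Properties of the Cyclic Arrangement

Identify $\mathbb R^d$ with the space of monic real polynomials of degree $d$. In the *cyclic arrangement*, $H_i$ consists of the polynomials that vanish at the integer $i$. This arrangement is simple. The line $L$ consists of the polynomials $(t-s)\prod_{i\in L}(t-i)$, and $s\in\mathbb R$ is an affine parameter on it. Hence its vertices $L+x$ appear in increasing order of $x$.

**Theorem 2.1.** *For every set $S$ of vertices of a simple arrangement, the cyclic arrangement with the same $n$ and $d$ has a set $T$ of vertices with $|T|=|S|$ and $|E_{T,\bar T}|\le|E_{S,\bar S}|$.*

*Proof.* The number of lines split by $S$ is $|\Delta S|+|\Delta\bar S|-|\mathcal L|$. The complement of $C_{ij}S$ is $C_{ji}\bar S$. A compression therefore enlarges neither shadow, and $\beta(C_{ij}S)\le\beta(S)$.

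Apply compressions with $i<j$ for as long as they change the family. Each change decreases the sum of the elements of its members, so we reach a shifted family $T$ with $|T|=|S|$ and $\beta(T)\le\beta(S)$. In the cyclic arrangement, a shifted family meets every line in an initial segment of its vertices. Consequently,
$$|E_{T,\bar T}|=\beta(T)|\mathcal L|,\tag{4}$$
and (3) completes the proof. □

**Lemma 2.2.** *The graph of the cyclic arrangement has conductance $O(1/(m\sqrt k))$. Its conductance is also at most $(1+o(1))\sqrt{8/\pi}\big/(m\sqrt\kappa)$.*

*Proof.* Let $h=\lfloor n/2\rfloor$, and let $X=|L\cap[h]|$ for a uniformly random line $L$. This variable is hypergeometric, with variance
$$\sigma^2=\frac{h(n-h)}{n^2}\cdot\frac{(d-1)(m+1)}{n-1}=(1+o(1))\frac\kappa4.$$
Hypergeometric variables obey the central and local limit theorems whenever their variance tends to infinity [16]. For $t=\lfloor\mathbb EX\rfloor$ this gives
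$$\Pr[X>t]=\frac12+o(1),\qquad \Pr[X=t]=\frac{1+o(1)}{\sigma\sqrt{2\pi}}.$$

The family $T=\{u:|u\cap[h]|>t\}$ is shifted, and it splits only lines with $X=t$. Moreover, $\Pr[X>t]\le\mu(T)\le\Pr[X\ge t]$, so $\mu(T)=1/2+o(1)$. By (1), (2) and (4),
$$|E_{T,\bar T}|\le(1+o(1))\sqrt{\frac2{\pi\kappa}}\cdot\frac{dN}m,\qquad \min\{|E_T|,|E_{\bar T}|\}\ge(1-o(1))\frac{dN}2.$$
This proves the second assertion, and also the first when $k$ exceeds an absolute constant.

For bounded $k$, take any shifted family of size $\lfloor N/2\rfloor\ge N/3$. Its cut has at most $|\mathcal L|$ edges, so (1) and (2) bound the conductance by $6/(m+1)$. □

## 3 The Routing Method

We now describe a walk from a vertex $u$ to a vertex $v$. It proceeds in rounds. Each round releases one hyperplane that does not contain $v$, and follows the resulting line to a hyperplane that does.

It would be natural to stop at the nearest such hyperplane. That choice biases the next vertex in a way that depends on the arrangement. We instead match ranks along the line, which keeps the distribution exactly uniform. Fix a direction on every line.

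> **Route$(u,v)$.** Set $w:=u$. While $w\ne v$, perform the following round.
>
> 1. Choose $x\in w\setminus v$ uniformly at random, and set $L:=w\setminus\{x\}$.
> 2. Set $T:=v\setminus L$ and $R:=[n]\setminus(L\cup T)$. Sort each of these sets by the positions at which its hyperplanes meet $L$.
> 3. Let $r$ be the rank of $x$ in $R$. Choose $\xi$ uniformly in $\big(\frac{r-1}{|R|},\frac r{|R|}\big]$, and let $y$ be the element of $T$ of rank $\lceil\xi|T|\rceil$.
> 4. Walk along $L$ to $L+y$, and set $w:=L+y$.

For $0\le j\le k$, let $\mathcal P_j$ be the set of ordered pairs of vertices $(w,v)$ with $|w\setminus v|=j$. A round takes a pair in $\mathcal P_j$ to a pair in $\mathcal P_{j-1}$.

**Lemma 3.1.** *Let $1\le j\le k$, and suppose that $(w,v)$ is uniform in $\mathcal P_j$ at the start of a round. Then it is uniform in $\mathcal P_{j-1}$ at the end of the round. The round traverses any given edge with probability at most*
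$$\frac{(m+1)\sqrt m}{2|E|\sqrt{j(m+1-j)}}.$$

*Proof.* The triple $(L,v,x)$ is uniform among all triples with $|v\setminus L|=j$ and $x\notin L\cup v$. Hence $L$ is uniform in $\mathcal L$. Given $L$, the set $T$ is a uniform $j$-subset of the $m+1$ indices outside $L$.

Given $(L,v)$, the index $x$ is uniform in $R$. Therefore $\xi$ is uniform in $(0,1]$, and $y$ is uniform in $T$. It follows that the distribution of $(L+y,v)$ is invariant under all permutations of $[n]$. These act transitively on $\mathcal P_{j-1}$, which proves the first assertion.

Now condition on $L$, and consider the edge between its $i$-th and $(i+1)$-st vertices. Let $X$ be the number of indices of $T$ in the first $i$ positions. The index $y$ is in one of these positions exactly when $\xi\le X/j$. The index $x$ is in one of them exactly when $\xi\le(i-X)/(m+1-j)$. The edge is traversed when exactly one of these events occurs. Given $L$ and $v$, this has probability
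$$\left|\frac Xj-\frac{i-X}{m+1-j}\right|=\frac{m+1}{j(m+1-j)}\left|X-\frac{ij}{m+1}\right|.$$
Given $L$ alone, $X$ is hypergeometric, with mean $ij/(m+1)$ and variance
$$\frac{i(m+1-i)}{(m+1)^2}\cdot\frac{j(m+1-j)}m\le\frac{j(m+1-j)}{4m}.$$
By the Cauchy–Schwarz inequality, the probability of traversal given $L$ is at most $(m+1)/\big(2\sqrt{mj(m+1-j)}\big)$. Finally, each line is chosen with probability $1/|\mathcal L|=m/|E|$. □

Put
$$D=\frac\pi2(m+1)\sqrt\kappa.$$

**Theorem 3.2.** *Let $u,v$ be independent uniformly random vertices of a simple arrangement. For every edge, the expected number of times that Route$(u,v)$ traverses it is at most $D/|E|$. Consequently, every pseudometric $\rho$ on $V$ satisfies*
$$\frac1{|V|^2}\sum_{u,v\in V}\rho(u,v)\le\frac D{|E|}\sum_{\{a,b\}\in E}\rho(a,b).\tag{5}$$

*Proof.* Condition on $|u\setminus v|=j$. Then $(u,v)$ is uniform in $\mathcal P_j$, and Lemma 3.1 applies to each of the $j$ rounds in turn. Since $l(m+1-l)\ge s(m-s)$ for $s\in[l-1,l]$,
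$$\sum_{l=1}^j\frac1{\sqrt{l(m+1-l)}}\le\int_0^j\frac{ds}{\sqrt{s(m-s)}}=2\arcsin\sqrt{\frac jm}\le\pi\sqrt{\frac jm}.$$
The conditional expected number of traversals is thus at most $\frac\pi2(m+1)\sqrt j/|E|$. The mean of $|u\setminus v|$ is $dm/n=\kappa$, so the first assertion follows from Jensen's inequality.

For (5), bound $\rho(u,v)$ by the sum of $\rho$ over the edges of the walk, and take expectations. □

The graph of the arrangement polytope of [12] is the graph of a spherical arrangement. Inequality (5) carries over to this setting.

**Corollary 3.3.** *For the graph of an arrangement of $n>d$ great spheres in general position in $\mathbb S^d$, inequality (5) holds with $2D+m+1$ in place of $D$.*

*Proof.* Let $\bar\rho$ be the average of $\rho$ over the edges. Choose an equator that avoids all vertices. Under central projection, each open hemisphere becomes a simple arrangement in $\mathbb R^d$. The two hemispheres have equally many edges, and together they contain a fraction $m/(m+1)\ge1/2$ of all edges.

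For independent uniform vertices $u,v$, let $u'$ be the one of $u,-u$ that lies in the hemisphere of $v$. Applying (5) in both hemispheres gives $\mathbb E\rho(u',v)\le2D\bar\rho$. Next, join $u$ to $-u$ by a uniformly random one of the $2d$ half-circles of the arrangement that start at $u$. This path has $m+1$ edges and uses all edges with equal probability. Hence $\mathbb E\rho(u,u')\le\mathbb E\rho(u,-u)\le(m+1)\bar\rho$. □

## 4 Graphs of Arrangements

In this section, $G$ is the graph of an arbitrary simple arrangement of $n>d$ hyperplanes in $\mathbb R^d$.

### 4.1 Distances

**Theorem 4.1.** *The expected distance between two independent uniformly random vertices of $G$ is at most $D=O(m\sqrt k)$. For every $0<\varepsilon<1$, the graph $G$ has an induced subgraph with at least $(1-\varepsilon)N$ vertices and diameter at most*
$$2D+m\sqrt{2k\ln(1/\varepsilon)}.$$

*Proof.* The first assertion is (5) for the graph metric. It follows that for some vertex $c$, the function $f(u)=\operatorname{dist}(c,u)$ has mean at most $D$. Two vertices that differ by one exchange lie on a common line, so their values of $f$ differ by at most $m$.

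Generate a uniform vertex $u$ by drawing $k$ indices without replacement. These are the elements of $u$ if $k=d$, and the elements of its complement otherwise. Fix the earlier draws, and let $a,b$ be two possible values of the next draw. Transposing $a$ and $b$ gives a bijection between the corresponding completions, and changes the resulting vertex by at most one exchange.

Each increment of the Doob martingale of $f(u)$ therefore lies, given the past, in an interval of length $m$. The Hoeffding–Azuma inequality [14] gives
$$\Pr[f(u)>D+t]\le\exp\big(-2t^2/(km^2)\big).$$
Take $t=m\sqrt{k\ln(1/\varepsilon)/2}$. The ball of radius $D+t$ around $c$ induces the required subgraph. □

### 4.2 Expansion

**Theorem 4.2.** *The conductance of $G$ satisfies*
$$\phi(G)\ge\frac1{2\pi(m+1)\sqrt\kappa}=\Omega\left(\frac1{(n-d)\sqrt{\min\{d,n-d\}}}\right).$$
*For all $n>d$, both this bound and the factor $D$ in (5) are optimal up to an absolute constant.*

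*Proof.* Let $0<\mu=\mu(S)\le1/2$, and apply (5) to $\rho(u,v)=|\mathbf 1_S(u)-\mathbf 1_S(v)|$. This gives
$$\mu\le2\mu(1-\mu)\le D|E_{S,\bar S}|/|E|.$$
By (1), $|E_{S,\bar S}|\ge d|S|/(2D)$. Since $|E_S|\le2d|S|$, we obtain $\phi(G)\ge1/(4D)$. The same deduction applies to any factor for which (5) holds, so Lemma 2.2 proves both claims of optimality. □

To find the leading constant, and to obtain better expansion for small sets, we count split lines directly.

**Lemma 4.3.** *Let $J:[0,1]\to[0,\infty)$ be concave and twice continuously differentiable, with $J(0)=J(1)=0$, $|J'|\le K$ and $-JJ''\le1$. Then every $S\subseteq V$ satisfies*
$$\beta(S)\ge\frac{2J(\mu(S))}{\sqrt\kappa+6K+5}.$$

*Proof.* Fix $d$, and define
$$\theta_s=\frac{d(s+1)}{s(d+s)},\qquad \alpha_0=1,\qquad \alpha_s=\alpha_{s-1}+\frac{\theta_s^2}{8\alpha_{s-1}}\quad(s\ge1).$$
We prove by induction on $m\ge0$ that every family $S$ of $d$-subsets of a $(d+m)$-set satisfies
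$$J(\mu(S))\le(3K+\alpha_m)\beta(S).\tag{6}$$
For $m=0$ we have $\mu(S)\in\{0,1\}$, and the left side vanishes.

Let $m\ge1$, and write $\mu=\mu(S)$, $\beta=\beta(S)$ and $\alpha=\alpha_{m-1}$. For $x\in[n]$, let $\mu_x$ be the density of $S$ among the $d$-sets that avoid $x$, and put $\delta_x=\mu_x-\mu$. Let $z_x$ be the fraction of the lines $L\not\ni x$ that are split by $S$. For uniform $x$, we have $\mathbb E\delta_x=0$ and $\mathbb Ez_x=\beta$. A line that is split after $x$ is deleted from the ground set was also split before. The induction hypothesis therefore gives
$$J(\mu_x)\le(3K+\alpha)z_x.\tag{7}$$

We next estimate $\delta_x$. Let $p_L$ be the density of $S$ on the line $L$, and let $\nu_x$ be its density among the $d$-sets that contain $x$. Averaging over the lines that avoid $x$, we have
$$\nu_x=\mathbb E_{L\not\ni x}\mathbf 1_S(L+x),\qquad \mu_x=\mathbb E_{L\not\ni x}\frac{(m+1)p_L-\mathbf 1_S(L+x)}m.$$
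The two quantities being averaged lie in $[0,1]$, and they agree unless $L$ is split. Thus $|\mu_x-\nu_x|\le z_x$. Since $n\mu=m\mu_x+d\nu_x$,
$$\delta_x=\frac dn(\mu_x-\nu_x)=\theta_m\,\mathbb E_{L\not\ni x}\big[p_L-\mathbf 1_S(L+x)\big].$$
Only split lines contribute to the last expectation, so Cauchy–Schwarz gives
$$\delta_x^2\le\theta_m^2\,z_x\,\mathbb E_{L\not\ni x}\big(p_L-\mathbf 1_S(L+x)\big)^2.$$
With the convention $0/0=0$, we conclude that
$$|\delta_x|\le z_x,\qquad \mathbb E_x\frac{\delta_x^2}{z_x}\le\theta_m^2\,\mathbb E_L\,p_L(1-p_L)\le\frac{\theta_m^2\beta}4.\tag{8}$$

We claim that, for every $x$,
$$J(\mu)+J'(\mu)\delta_x\le(3K+\alpha)z_x+\frac{\delta_x^2}{2\alpha z_x}.\tag{9}$$
By (8), the left side is at most $J(\mu_x)+2Kz_x$. This proves (9) when $J(\mu_x)\le(K+\alpha)z_x$, which by (7) includes the case $z_x=0$. Otherwise $J>\alpha z_x>0$ throughout the interval between $\mu$ and $\mu_x$, so $-J''\le1/(\alpha z_x)$ there. Taylor's theorem then bounds the left side of (9) by $J(\mu_x)+\delta_x^2/(2\alpha z_x)$, and (7) proves the claim.

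Averaging (9) over $x$ and using (8) yields (6).

It remains to bound $\alpha_m$. Since $\theta_s\le2$ and $\alpha_{s-1}\ge1$, each increment $\alpha_s-\alpha_{s-1}$ is at most $1/2$. Hence
$$(\alpha_s-1)^2-(\alpha_{s-1}-1)^2\le2\alpha_{s-1}(\alpha_s-\alpha_{s-1})=\theta_s^2/4.$$
Furthermore,
$$\sum_{s=1}^m\theta_s^2\le\sum_{s=1}^m\frac{d^2}{(d+s)^2}+3\sum_{s=1}^m\Big(\frac1s-\frac1{d+s}\Big)\le\kappa+3\sum_{s=1}^k\frac1s\le\kappa+6\sqrt\kappa,$$
where the last step uses $\sum_{s\le k}1/s\le\sqrt{2k}\le2\sqrt\kappa$. Thus $\alpha_m\le1+(\sqrt\kappa+3)/2$, and the lemma follows from (6). □

Let $\Phi$ be the standard normal distribution function, and let $I=\Phi'\circ\Phi^{-1}$. Then $I'=-\Phi^{-1}$, $II''=-1$ and $I(t)=I(1-t)$. For $0<\eta<1/2$, the function
$$J_\eta(t)=I\big(\eta+(1-2\eta)t\big)-I(\eta)$$
satisfies the hypotheses of Lemma 4.3 with $K=\sqrt{2\ln(1/\eta)}$.

**Theorem 4.4.** *As $\min\{d,n-d\}\to\infty$, the minimum of $\phi(G)$ over all simple arrangements of $n$ hyperplanes in $\mathbb R^d$ is*
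$$(1+o(1))\sqrt{\frac{8n}{\pi d(n-d)^3}}.$$

*Proof.* The upper bound is Lemma 2.2. For the lower bound, let $0<\mu=\mu(S)\le1/2$. By concavity,
$$J_\eta(\mu)\ge2\mu J_\eta(1/2)=2\mu\big(1/\sqrt{2\pi}-I(\eta)\big).$$
Take $\eta=1/\kappa$. Then $I(\eta)=o(1)$ and $K=o(\sqrt\kappa)$. Lemma 4.3 and (3) give $|E_{S,\bar S}|\ge\gamma d|S|$, where
$$\gamma=(1-o(1))\frac{\sqrt{8/\pi}}{m\sqrt\kappa}$$
does not depend on $S$. By (2), $|E_{S,\bar S}|/|E_S|\ge\gamma/(1+\gamma/2)=(1-o(1))\gamma$. □

**Corollary 4.5.** *There is an absolute constant $c>0$ such that every $S\subseteq V$ with $\mu(S)=e^{-s}\le1/2$ satisfies*
$$\frac{|E_{S,\bar S}|}{d|S|}\ge\frac{c\,g(s)}m,\qquad\text{where}\quad g(s)=\max\Big\{\min\big\{1,\sqrt{s/k}\big\},\ \frac sd\Big\}.$$

*Proof.* Write $\mu=\mu(S)$. By (3), it suffices to show that $\beta(S)/\mu=\Omega(g(s))$.

Apply Lemma 4.3 to $J_\eta$ with $\eta=\min\{\mu,1/8\}$, so that $K=O(\sqrt s)$. If $\mu\le1/8$, then $J_\eta(\mu)\ge\frac34\mu\,I'(2\mu)=\Omega(\mu\sqrt s)$. If $\mu>1/8$, then $J_\eta(\mu)\ge J_{1/8}(1/8)>0$, and the same estimate holds. Hence $\beta(S)/\mu=\Omega\big(\sqrt s/(\sqrt k+\sqrt s)\big)$, which accounts for the first term of $g$.

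For the second term, write $|S|=\binom yd$ with $d\le y\le n$. The Kruskal–Katona theorem gives $|\Delta S|\ge d|S|/(y-d+1)$. At most $d|S|/(m+1)$ lines have all their vertices in $S$. Also,
$$\mu=\prod_{i=0}^{d-1}\frac{y-i}{n-i}\ge\Big(\frac{y-d+1}{m+1}\Big)^d.$$
Therefore
$$\frac{\beta(S)}\mu\ge\frac{m+1}{y-d+1}-1\ge\mu^{-1/d}-1\ge\frac sd.\qquad\square$$

### 4.3 Mixing

Consider the random walk that moves to each neighbor of the current vertex with probability $1/(4d)$, and otherwise stays in place. Its transition matrix $P$ is symmetric, and $P(u,u)\ge1/2$. Let $\tau(\varepsilon)$ be the least $t$ such that $|NP^t(u,v)-1|\le\varepsilon$ for all $u,v$.

**Theorem 4.6.** *For every simple arrangement and every $0<\varepsilon\le1/2$,*
$$\tau(\varepsilon)=O\big(km^2\log(2d/\varepsilon)\big).$$
*The cyclic arrangement has $\tau(1/2)=\Omega(km^2)$ for all $n>d$. It has $\tau(1/2)=\Omega(km^2\log2d)$ when $n$ is sufficiently large in terms of $d$.*

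*Proof.* Let $\Psi(r)$ be the minimum of $|E_{S,\bar S}|/(4d|S|)$ over all $S$ with $0<\mu(S)\le\min\{r,1/2\}$. For an irreducible chain with holding probabilities at least $1/2$ and uniform stationary distribution, the theorem of Morris and Peres [15, Theorem 1] gives
$$\tau(\varepsilon)\le\left\lceil1+\int_{4/N}^{4/\varepsilon}\frac{4\,dr}{r\,\Psi(r)^2}\right\rceil.$$
The function $g$ is nondecreasing, so Corollary 4.5 bounds the right side by
$$O(m^2)\left(k\ln\frac8\varepsilon+\int_{\ln2}^{\ln N}\frac{ds}{g(s)^2}\right).$$
The range $s\le k$ contributes $O(k\log2k)$ to the integral. For $s\ge k$ the integrand is $\min\{1,d^2/s^2\}$, so this range contributes at most $\min\{2d,\ln N\}$. If $k=d$, this is at most $2k$. If $k=m$, then $n\le2d$ and $\ln N\le k\ln2d$. The upper bound follows.

Now take the cyclic arrangement, and let $F(u)=\sum_{i\in u}i$. Under the uniform distribution, $\operatorname{Var}F=dm(n+1)/12$. The change of $F$ along an edge of $L$ is a gap between consecutive elements of $[n]\setminus L$. For a uniform edge, this gap $Y$ is distributed as one part of a uniform composition of $n+1$ into $m+2$ positive parts. Hence
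$$\mathbb EY^2\le\mathbb E\,Y(Y+1)=\frac{2(n+1)(n+2)}{(m+2)(m+3)}\le\frac{2n^2}{m^2}.$$
The Dirichlet form of $F$ is $|E|\,\mathbb EY^2/(4dN)\le n^2/(2m^2)$. The spectral gap $\gamma$ of $P$ is therefore at most $6/(\kappa m^2)$. At time $t=\tau(1/2)$, the operator $P^t$ at least halves the maximum norm of every function of mean zero, so $(1-\gamma)^t\le1/2$. It follows that $t\ge1/(2\gamma)\ge\kappa m^2/12$.

For the last assertion we use a cosine test function, following Wilson [19]. The previous bound covers $d<16$, so fix $d\ge16$ and let $n\to\infty$. Put
$$\psi(i)=\cos\frac{\pi(i-1/2)}n,\qquad W(u)=\sum_{i\in u}\psi(i),\qquad \lambda=\frac{1-\cos(\pi/n)}{2d}=\Theta\Big(\frac1{dn^2}\Big).$$
A move of the walk replaces an element of $u$ by the nearest element of $[n]\setminus u$ on its left or on its right. We divide $4d(PW-W)(u)$ into the contributions of the maximal runs of consecutive integers in $u$.

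- A run $\{i\}$ contributes exactly $-4d\lambda\psi(i)$. This includes $i=1$ and $i=n$, since $\psi(0)=\psi(1)$ and $\psi(n+1)=\psi(n)$.
- An interior run of length $l$ contributes $O(l^3/n^2)$, since its contribution would vanish if $\psi$ were affine.
- A run of length $l$ that contains $1$ or $n$ also contributes $O(l^3/n^2)$, since $\psi$ varies by $O(l^2/n^2)$ there.

Thus $Q=PW-(1-\lambda)W$ satisfies $|Q|=O(d^2/n^2)$. It vanishes unless $u$ contains two consecutive integers, an event of uniform probability at most $d^2/n$.

Start the walk at a uniformly random $d$-subset $u_0$ of $\{1,\dots,\lfloor n/3\rfloor\}$, so that $W(u_0)\ge d/2$. For large $n$, the density of $u_0$ relative to the uniform distribution is at most $4^d$. Since $P$ is symmetric, this bound persists for every later position $u_t$. Summing the errors $Q$ over time gives
$$\mathbb EW(u_t)\ge(1-\lambda)^t\frac d2-O\Big(\frac{4^dd^5}n\Big).$$
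Under the uniform distribution, $W$ has mean zero and variance at most $d$. At $t=\tau(1/2)$ we therefore have $\mathbb EW(u_t)\le\sqrt d/2$. For large $n$ this forces $(1-\lambda)^t\le2/\sqrt d$, and so $t=\Omega(dn^2\log d)$. □

## 5 Open problems

1. **The exceptional vertices.** Theorem 4.1 omits a small set of vertices. Does the whole graph have diameter $O(m\sqrt k)$?

2. **Using more geometry.** The routing method uses only the fact that the vertices on each line form a path. Inequality (5) is optimal for general metrics, but it need not be optimal for the graph metric. Is the average distance always $O(m)$?

3. **The optimal routing constant.** The cut in Lemma 2.2 shows that the factor in (5) must be at least $(\sqrt{\pi/8}-o(1))\,m\sqrt\kappa$. Can this value be attained in every simple arrangement?

4. **Exact minimum cuts.** By the proof of Theorem 2.1, the smallest cut of each size comes from a shifted family. Which shifted families are optimal?
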